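# On the breaking of simplex symmetry in the penultimate layer of classifiers with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** E and Wojtowytsch considered classifiers $h=Af$ which minimize cross-entropy under Euclidean bounds on the features $f$ and on the operator norm of $A$. They showed that $f$ maps the $k$ classes to the vertices of a regular simplex. For the output $h$, they obtained a regular simplex in every $\ell^p$-geometry.

We show that for $p>2$ the penultimate layer undergoes a transition at $k=\frac{4}{\log 2}\,p^2+O(p)$ classes. Below the transition, every minimizer is a regular simplex. Above it, there are minimizers whose simplex is irregular, although all classes are collapsed and the output is perfectly symmetric. With at most $17$ classes, no exponent $p\in(1,\infty)$ breaks the symmetry.

## 1. Introduction

Papyan, Han and Donoho [PHD20] found that deep classifiers which are trained long past zero error develop a very particular geometry, known as neural collapse. If $f:\mathbb R^d\to\mathbb R^m$ is the penultimate layer and $A:\mathbb R^m\to\mathbb R^k$ is the final weight matrix, then approximately:

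- $f$ takes a single value $y_i$ on each class $C_i$;
- the points $y_1,\dots,y_k$ are equidistant;
- the rows of $A$ are aligned with the centered points $y_i$.

E and Wojtowytsch [EW20] derived these properties for minimizers of the cross-entropy of $h=Af$ subject to $\|f\|_2\le R$ and $\|A\|_{\ell^2\to\ell^2}\le1$. They also proved that the optimal outputs form a regular simplex under any $\ell^p$-bound with $1<p<\infty$, and remarked that their argument for the penultimate layer is specifically Euclidean.

We ask whether, in $\ell^p$-geometry, the symmetric output still forces symmetric features. The answer depends on the number of classes. Our findings are the following.

1. Collapse to a point holds for all $p$ and $k$. So does the alignment of $A$ and $f$, once it is expressed through the duality map of $\ell^p$.

2. For $p>2$ there is an explicit number $k_-(p)>17$ such that, for $k<k_-(p)$, the penultimate layer of every minimizer is an isometric copy of the output simplex. For $p<2$ this holds for all $k$, so the transition is special to $p>2$.

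3. For $p>2$ there is a second explicit number $k_+(p)$ such that, for $k\ge k_+(p)$, wide layers admit minimizers in which the $y_i$ are not equidistant. For large $k$, the ratio of two edges can exceed a constant greater than one which depends only on $p$.

4. The two thresholds agree to leading order:
$$k_\pm(p)=\frac{4}{\log2}\,p^2+O(p)\qquad(p\to\infty).$$

Regular simplices are known to be optimal in several other Euclidean models [LS20, MPP20, GHNK21]. Known causes for their failure are class imbalance [FHLS21], a layer of width $m<k-1$ [J+23, A+26] and the low-rank bias of depth [SML24]. None of these plays a role here: the layer is wide, there is one linear map, and the class weights are arbitrary. Our problem reduces to the study of contractions which attain their norm at prescribed vectors. Related questions between two-dimensional $\ell^p$-spaces are treated in [BR94]. In one range of exponents $p<2$, we use an inequality conjectured by Holevo and Utkin [HU26] and proved by Zhang [Zha26] and Arulandu [Aru26]. The proofs for $p>2$ are self-contained.

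Two questions remain. We do not decide the cases $k_-(p)\le k<k_+(p)$, though we expect $k_-(p)$ to be the exact threshold. Also, regular and irregular minimizers coexist above the transition, and we do not know which of them a training algorithm selects.

Section 2 introduces the model and reduces it to a condition on $A$. Section 3 treats the symmetric regime and Section 4 the loss of symmetry. Proofs are collected in the appendix.

### 1.1. Notation

Throughout, $k\ge3$, $1<p<\infty$, $p\neq2$ and
$$n=k-1,\qquad q=\frac p{p-1},\qquad \varepsilon=q-1=\frac1{p-1},\qquad \phi(t)=\operatorname{sgn}(t)\,|t|^{\varepsilon}.$$
The function $\phi$ acts on vectors componentwise. For $w\in\mathbb R^k$ we set $\tau(w)=\sum_iw_i$ and $S(w)=\sum_i\phi(w_i)$. We write $\mathbf 1=(1,\dots,1)$, $H=\{\tau=0\}$, $u_i=e_i-\frac1k\mathbf 1$ and $u=u_1$. Note that $S(u)=(n^\varepsilon-n)/k^\varepsilon\ne0$.

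## 2. Preliminaries

### 2.1. Set-up

Let $\mathbb P$ be a probability measure on $\mathbb R^d$ and $C_1,\dots,C_k$ a partition into classes of positive measure. Fix $R>0$ and $m\ge k$. We minimize
$$\mathcal R(A,f)=\sum_{i=1}^k\int_{C_i}\Phi_i\big(Af(x)\big)\,\mathbb P(\mathrm dx),\qquad \Phi_i(z)=\log\sum_{j=1}^k e^{z\cdot e_j}-z\cdot e_i,$$
over measurable $f:\mathbb R^d\to\mathbb R^m$ and linear $A:\mathbb R^m\to\mathbb R^k$ such that
$$\|f(x)\|_p\le R\quad\mathbb P\text{-a.e.},\qquad\|A\|_{\ell^p\to\ell^p}\le1 .$$
For $p=2$ this is the model of [EW20, Section 4]. A simplex is called *regular* if its edges have equal $\ell^p$-length.

The column $a_\nu\in\mathbb R^k$ of $A$ holds the outgoing weights of neuron $\nu$. We set
$$Q_A(w)=\|A^Tw\|_q^q=\sum_{\nu=1}^m|a_\nu\cdot w|^q .$$

### 2.2. Collapse to a point

**Lemma 2.1.** *Let $R_0=R\|u\|_q^{-\varepsilon}$. A pair $(A,f)$ is a minimizer if and only if*
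$$Q_A(w)\le\|w\|_q^q\ \text{ for all }w\in\mathbb R^k,\ \text{ with equality at }u_1,\dots,u_k,\tag{2.1}$$
*and $f=y_i:=R_0\,\phi(A^Tu_i)$ almost everywhere on $C_i$. In this case $Ay_i=z_i:=R_0\,\phi(u_i)$.*

The $z_i$ are the regular simplex found in [EW20]. The vector $A^Tu_i$ is the $i$-th row of $A$ minus the average row, so the formula for $y_i$ is the $\ell^p$-version of alignment.

Differentiating (2.1) at $u_i$ gives
$$\sum_\nu\phi(a_\nu\cdot u_i)\,a_\nu=\phi(u_i).\tag{2.2}$$
The edges in the penultimate layer satisfy
$$\|y_i-y_j\|_p^p=R_0^p\sum_\nu\big|\phi(a_\nu\cdot u_i)-\phi(a_\nu\cdot u_j)\big|^p.\tag{2.3}$$

## 3. Penultimate layer geometry: few classes

### 3.1. The skewness of a neuron

Unlike in the Euclidean case, the entries of the optimal output $z_i$ do not sum to zero. The neurons must produce this imbalance, and the bound $Q_A(\mathbf 1)\le k$ limits the weights available for it. The efficiency of a neuron with centered weight vector $b\in H\setminus\{0\}$ is measured by its *skewness*
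$$\Sigma(b)=\frac{|S(b)|^p}{\|b\|_q^q},$$
which is invariant under scaling.

**Lemma 3.1.** *Let $1<q<3$. Every maximizer of $\Sigma$ on $H\setminus\{0\}$ takes exactly two values. If $b\in H$ takes two values, one of them $j\le k/2$ times, then $\Sigma(b)=k^{p-1}e^{L(v_j)}$, where*
$$v_j=\frac12\log\frac{k-j}j,\qquad L(v)=\log\frac{|\sinh((1-\varepsilon)v)|^p}{\cosh^{p-1}(v)\,\cosh(\varepsilon v)} .$$
*On $(0,\infty)$, the derivative $L'$ is strictly decreasing and convex, and*
$$\varepsilon L'(v)=\frac{\operatorname{sech}^2v-\varepsilon^2\operatorname{sech}^2(\varepsilon v)}{\tanh v-\tanh(\varepsilon v)} .\tag{3.1}$$

Let $p>2$ and regard $k>4$ as a real variable. By concavity, the slope $(L(v_1)-L(v_2))/(v_1-v_2)$ decreases strictly in $k$, from $+\infty$ to $-2\varepsilon$. We define $k_-(p)$ as its unique zero. Thus $k<k_-(p)$ means that singling out one class is more skewed than singling out two.

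### 3.2. Simplex configuration

**Theorem 3.2.** *Assume that $p>2$ and $k<k_-(p)$, or that $1<p<2$. Then in every minimizer*

1. *each column of $A$ has at most one nonzero entry, and*
2. *$y_i=Ez_i$ for a linear isometric embedding $E:\ell^p_k\to\ell^p_m$. In particular, the $y_i$ form a regular simplex.*

*Moreover, $k_-(p)>17$ for all $p>2$.*

For $p>2$, the reason is that (2.1) forces the neurons to be at least as skewed as $u$ on average. Below $k_-(p)$, only the multiples of $u_1,\dots,u_k$ are that skewed.

## 4. Caveats: many classes

In this section $p>2$, so $1<q<2$.

### 4.1. Neurons shared by two classes

We construct minimizers whose neurons serve pairs of classes. The bound on the operator norm will follow by summing a sharp two-point inequality of Clarkson type over all pairs.

**Lemma 4.1.** *The function*
$$t\mapsto\frac{1+t^q-2^{1-q}(1-t)^q}{(1+t)(1+t^\varepsilon)}\tag{4.1}$$
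*has exactly one critical point $t_*$ in $(0,1)$. Set $k_+(p)=1+1/t_*$. If $k\ge k_+(p)$, there are $\theta\in(\frac1k,\frac12]$ and $\beta>0$ such that*
$$J(s,t):=|s|^q+|t|^q-|(1-\theta)s+\theta t|^q-|\theta s+(1-\theta)t|^q-\beta(s-t)\big(\phi(s)-\phi(t)\big)\ \ge 0$$
*on $\mathbb R^2$. Equality holds exactly on the lines $s=t$, $s=-nt$ and $t=-ns$. Near $(1,1)$, we have $J(s,t)\ge c(s-t)^2$ for some $c>0$.*

**Proposition 4.2.** *As $p\to\infty$, both $k_-(p)$ and $k_+(p)$ equal $\frac4{\log2}\,p^2+O(p)$.*

For illustration, numerical evaluation gives $41<k_-(3)<42$ and $48<k_+(3)<49$.

### 4.2. Irregular simplices

**Theorem 4.3.** *Let $k\ge k_+(p)$ and $m\ge2k^2$.*

1. *For every $b\in H$ without zero entries, there is a minimizer in which some neuron takes the values $c\phi(b_1),\dots,c\phi(b_k)$ on the classes $C_1,\dots,C_k$, with $c>0$.*
2. *There is a minimizer with $\|y_1-y_2\|_p\ne\|y_1-y_3\|_p$.*

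By Lemma 2.1, the response of a neuron in a minimizer always has the form $\phi(b)$ with $b\in H$. Below the transition only $k$ such patterns occur, up to scaling. Above it, almost all of them do.

The construction behind Theorem 4.3 is perturbative. A different one shows that the irregularity need not fade as $k$ grows.

**Theorem 4.4.** *There is $\delta=\delta(p)>0$ such that, for all sufficiently large $k$ and all $m\ge2k^2$, some minimizer satisfies*
$$\|y_1-y_2\|_p\ge(1+\delta)\,\|y_3-y_4\|_p .$$

## Appendix A. Proofs

### A.1. Proof from Section 2

*Proof of Lemma 2.1.* All entries of $z_i$ other than the $i$-th coincide, so $\nabla\Phi_i(z_i)=-cu_i$ with $c>0$. By convexity,
$$\Phi_i(z)\ge\Phi_i(z_i)+c\,u_i\cdot(z_i-z).$$
By Hölder's inequality, $z_i$ is the only maximizer of $u_i\cdot z$ on $\{\|z\|_p\le R\}$, with value $R\|u\|_q$. It is therefore the only minimizer of $\Phi_i$ on this ball. Since $m\ge k$, a coordinate projection $A$ can realize all $z_i$ at once. Hence an admissible pair is a minimizer if and only if $Af=z_i$ a.e. on each $C_i$.

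By duality, the constraint on $A$ is the inequality in (2.1). For a minimizer and a.e. $x\in C_i$,
$$R\|u\|_q=A^Tu_i\cdot f(x)\le\|A^Tu_i\|_q\,\|f(x)\|_p\le R\|u\|_q .$$
Equality forces $\|A^Tu_i\|_q=\|u\|_q$ and $f(x)=y_i$. Conversely, (2.1) gives $\|Ay_i\|_p\le\|y_i\|_p=R$ and $u_i\cdot Ay_i=R\|u\|_q$, so $Ay_i=z_i$. ∎

### A.2. Proofs from Section 3

*Proof of Lemma 3.1.* **Step 1. Two values.** Let $b$ be a maximizer, normalized by $\|b\|_q=1$ and $\sigma:=S(b)>0$. For $w\in H$, Young's inequality gives
$$S(w)\le\sigma\|w\|_q^\varepsilon\le\frac\sigma q+\frac\sigma p\|w\|_q^q,$$
with equality at $b$. So $b$ maximizes $\sum_iF(w_i)$ over $H$, where $F(t)=\phi(t)-\kappa|t|^q$ and $\kappa=\sigma/p$.

Let $I=[0,\infty)$ if $q<2$ and $I=(-\infty,0]$ if $q>2$. Since $F$ is strictly concave on $I$, all entries of $b$ in $I$ coincide.

Suppose that two entries outside $I$ differ, with absolute values $\mu(1\pm s)$ and $0<s<1$. With $\varsigma=\operatorname{sgn}(q-2)$, their contribution to $\sum_iF(b_i)$ is
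$$G(s)=2\mu^\varepsilon\sum_{j\ge0}\varsigma\binom{\varepsilon}{2j}\Big(1+\frac{\varsigma\kappa\mu q}{2j-q}\Big)s^{2j}.$$
For $j\ge1$ we have $\varsigma\binom\varepsilon{2j}>0$. If $q<2$, the bracket increases in $j\geq1$ and tends to $1$. If $2<q<3$, it is positive for $j\ge2$. In both cases there is $j_0\geq0$ such that the coefficients are nonpositive for $1\le j\le j_0$ and positive for $j>j_0$. Then $s^{-2j_0}G'(s)$ is strictly increasing, so $G$ has no local maximum in $(0,1)$. This contradicts the maximality of $b$.

**Step 2. The formula.** A two-valued $b\in H$ is a multiple of the vector with $j$ entries $e^v$ and $k-j$ entries $-e^{-v}$, where $v=v_j$. For this vector,
$$S=k\,\frac{\sinh((\varepsilon-1)v)}{\cosh v},\qquad\|\cdot\|_q^q=k\,\frac{\cosh(\varepsilon v)}{\cosh v},$$
which gives the value of $\Sigma$. Next,
$$L'(v)=p|1-\varepsilon|\coth(|1-\varepsilon|v)-(p-1)\tanh v-\varepsilon\tanh(\varepsilon v)$$
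is a sum of strictly decreasing convex functions. Formula (3.1) follows from $p=(1+\varepsilon)/\varepsilon$ and the addition formula for $\coth(v-\varepsilon v)$. ∎

*Proof of Theorem 3.2.* **Step 1. Reduction.** Let $\tau_\nu=\tau(a_\nu)$, and let $b_\nu=(a_\nu\cdot u_i)_{i}$ be the orthogonal projection of $a_\nu$ onto $H$. From (2.1) and (2.2),
$$\sum_\nu\|b_\nu\|_q^q=k\|u\|_q^q,\qquad\sum_\nu\tau_\nu S(b_\nu)=kS(u),\qquad\sum_\nu|\tau_\nu|^q=Q_A(\mathbf 1)\le k.\tag{A.1}$$

It suffices to show that $b_\nu=c_\nu u_{j(\nu)}$ for suitable scalars $c_\nu$ and indices $j(\nu)$. Indeed, (A.1) then reads
$$\sum_\nu|c_\nu|^q=\sum_\nu\tau_\nu\phi(c_\nu)=k\ge\sum_\nu|\tau_\nu|^q.$$
The equality case of Hölder's inequality gives $\tau_\nu=c_\nu$, that is, $a_\nu=c_\nu e_{j(\nu)}$. The $k$ numbers $Q_A(e_j)=\sum_{j(\nu)=j}|c_\nu|^q$ are at most $1$ and sum to $k$, so all of them equal $1$. Thus $(Ez)_\nu=\phi(c_\nu)\,z\cdot e_{j(\nu)}$ defines an isometric embedding with $Ez_i=y_i$.

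**Step 2. The case $p>2$.** Let $k<k_-(p)$. If $k\geq4$, then $L(v_1)>L(v_2)$, and by concavity $L(v_1)>L(v_j)$ for $2\le j\le k/2$. If $k=3$, only $j=1$ occurs. By Lemma 3.1, $\Sigma$ is maximal exactly on the multiples of the $u_j$. By (A.1) and Hölder's inequality,
$$k|S(u)|\le k^{1/q}\Big(\sum_\nu|S(b_\nu)|^p\Big)^{1/p}\le k^{1/q}\Big(\Sigma(u)\sum_\nu\|b_\nu\|_q^q\Big)^{1/p}=k|S(u)|.\tag{A.2}$$
Equality holds throughout, so every $b_\nu$ is a multiple of some $u_j$.

**Step 3. Seventeen classes.** Let $p>2$ and $k=17$. Then $\bar v=\frac12(v_1+v_2)=\frac14\log120<\frac65$, and $\tanh\bar v<\frac56$ because $\sqrt{120}<11$. Hence $\tanh s<1/s$ on $(0,\bar v]$. Integrating over $[\varepsilon\bar v,\bar v]$ gives $\varepsilon\cosh\bar v<\cosh(\varepsilon\bar v)$, so $L'(\bar v)>0$ by (3.1). As $L'$ is convex,
$$L(v_1)-L(v_2)\ge(v_1-v_2)L'(\bar v)>0.$$
Thus $k_-(p)>17$.

**Step 4. The case $p<2$.** Here $q>2$, and we distinguish three ranges.

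*(a) $2<q<3$ and $k\le6$.* We have $\cosh v_1\le3/\sqrt5$, which implies $\cosh(2v_1)<2\cosh v_1$. By convexity in $\varepsilon$, it follows that $\cosh(\varepsilon v_1)<\varepsilon\cosh v_1$ for $1<\varepsilon<2$. The numerator and denominator in (3.1) are then both negative at $v_1$. So $L$ increases strictly on $(0,v_1]$, and (A.2) applies again.

*(b) $2<q<3$ and $k\ge7$.* We use the following result [Zha26, Corollary 3], [Aru26, Theorem 5]: for $k\ge7$, the maximum of $\sum_ib_i^2\log b_i^2$ over $b\in H$ with $\|b\|_2=1$ is attained at $\hat u=u/\|u\|_2$.

We pass from entropy to $q$-norms by a tangent argument in the spirit of [HT01]. The squared entries of $\hat u$ are $t_0=\frac1{nk}$ and $t_1=\frac nk$. Choose $c_0,c_1,c_2$ such that
$$\psi(t)=c_0+c_1t+c_2\,t\log t-t^{q/2}$$
satisfies $\psi(t_0)=\psi'(t_0)=\psi(t_1)=0$. The function $t\psi''(t)$ is strictly decreasing, and it vanishes in $(t_0,t_1)$ by Rolle's theorem. Hence $c_2>0$, and $\psi>0$ on $[0,t_1]\setminus\{t_0,t_1\}$.

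A unit vector $b\in H$ satisfies $b_i^2=(b\cdot u_i)^2\le t_1$, with equality only if $b$ is a multiple of $u_i$. Summing $\psi(b_i^2)\ge0$ and using the entropy bound gives $\|b\|_q\le\|\hat u\|_q$. Since $kt_0<1$, equality requires $b_i^2=t_1$ for some $i$.

Now average (2.1) over a standard Gaussian vector $w$ in $H$. This gives $\sum_\nu\|b_\nu\|_2^q\le k\|u\|_2^q$, and so
$$k\|u\|_q^q=\sum_\nu\|b_\nu\|_q^q\le\|\hat u\|_q^q\sum_\nu\|b_\nu\|_2^q\le k\|u\|_q^q .$$
Again every $b_\nu$ is a multiple of some $u_j$.

*(c) $q\ge3$.* Write $M_r(b)=\sum_i|b_i|^r$. We claim that the ratio $S^2/(M_qM_{q-2})$ is maximal on $H\setminus\{0\}$ exactly at the multiples of the $u_j$.

We may assume that $S(b)>0$ and that the positive entries of $b$ sum to $1$. Split $M_r=P_r+N_r$ into the contributions of positive and negative entries. For $r\ge1$ we have $P_r\le1$ and $N_r\ge n^{1-r}$, and Cauchy–Schwarz gives $P_{q-1}^2\le P_qP_{q-2}$. Therefore
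$$\frac{S^2}{M_qM_{q-2}}\le\frac{(1-N_{q-1}/P_{q-1})^2}{(1+N_q/P_q)(1+N_{q-2}/P_{q-2})}\le\frac{(1-n^{2-q})^2}{(1+n^{1-q})(1+n^{3-q})}=:\Gamma .$$
Equality holds if and only if $P_q=1$ and $N_q=n^{1-q}$. This proves the claim.

Comparing second derivatives in (2.1) at $u_i$ in the direction $\mathbf 1$ and summing over $i$ gives $\sum_\nu\tau_\nu^2M_{q-2}(b_\nu)\le kM_{q-2}(u)$. By (A.1) and Cauchy–Schwarz,
$$k^2S(u)^2\le kM_{q-2}(u)\sum_{b_\nu\ne0}\frac{S(b_\nu)^2}{M_{q-2}(b_\nu)}\le kM_{q-2}(u)\,\Gamma\sum_\nu M_q(b_\nu)=k^2S(u)^2 .$$
Equality and the claim complete the proof. ∎

### A.3. Proofs from Section 4

The two-point inequality is proved by counting sign changes of coefficients, as in the rule of Descartes and Laguerre.

*Proof of Lemma 4.1.* Let $c_j=2\binom q{2j}$, which is positive for all $j\geq0$. For $s,r\ge0$, not both zero,
$$g(s,r):=|s+r|^q+|s-r|^q=\sum_{j\ge0}c_j\max(s,r)^{q-2j}\min(s,r)^{2j}.$$
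Fix $r\in[0,1)$ and define
$$\gamma=\min_{0\le s\le1}\frac{g(s,1)-g(s,r)}{\partial_2g(s,1)}>0,\qquad U(s)=g(s,1)-g(s,r)-\gamma\,\partial_2g(s,1),\tag{A.3}$$
where $\partial_2g(s,1)=q(\phi(s+1)-\phi(s-1))>0$. The minimum of $U$ on $[0,1]$ is zero. Set $\psi(z)=1-r^z-\gamma z$.

**Step 1. The range $0<s\le r$.** If $r>0$, then $U(s)=\sum_jc_j\psi(q-2j)s^{2j}$ for $s<r$. The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi(q)=U(0)/2\ge0$. Hence $\psi<0$ on $(-\infty,0)$. So $U'$ is negative and decreasing on $(0,r]$.

**Step 2. The range $r<s<1$.** Here
$$s^{1-q}U'(s)=-2q+\sum_{j\ge1}c_j\Big[2j\big(1+\gamma(2j-q)\big)s^{2j-q}+(2j-q)\,r^{2j}s^{-2j}\Big].\tag{A.4}$$
This is a strictly convex function of $\log s$. Its limit as $s\downarrow r$ is negative, by Step 1 if $r>0$ and by inspection if $r=0$. It tends to $+\infty$ as $s\uparrow1$, because $U$ contains the term $-\gamma q(1-s)^\varepsilon$. Thus $U'$ changes sign exactly once in $(0,1)$. It follows that $U$ has a unique zero $s(r)$ in $[0,1]$, and that $r<s(r)<1$.

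**Step 3. The range $s\ge1$.** Here $U(s)=\sum_{j\ge1}c_j\psi(2j)s^{q-2j}$. The series converges absolutely also at $s=1$, since $c_j=O(j^{-1-q})$. The quotient $\psi(z)/z$ decreases to $-\gamma$ on $(0,\infty)$, and $U(1)>0$. So there is $j_0\ge1$ such that $\psi(2j)>0$ exactly for $1\le j\le j_0$. Consequently $s^{2j_0-q}U(s)$ is nondecreasing, and $U>0$ on $[1,\infty)$. Moreover, $U(s)\sim c_1\psi(2)s^{q-2}$ as $s\to\infty$, with $\psi(2)>0$.

**Step 4. Choice of $r$.** For $r=0$, the substitution $t=(1-s)/(1+s)$ turns the quotient in (A.3) into $2/q$ times (4.1). In this case (A.4) is strictly increasing for any value of $\gamma>0$. Taking for $\gamma$ a critical value of the quotient, we see that every critical point in $(0,1)$ is its global minimum. So $t_*$ exists and is unique, and $k_+=2/(1-s(0))$.

The map $r\mapsto s(r)$ is continuous by uniqueness of the minimizer, and $s(r)\to1$ as $r\to1$. For $k\ge k_+$ we can therefore choose $r$ with $s(r)=1-2/k$. Set $\theta=(1-r)/2\in(\frac1k,\frac12]$ and $\beta=q\gamma/2$. Then
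$$J(s,t)=\Big|\frac{s-t}2\Big|^q\,U\Big(\Big|\frac{s+t}{s-t}\Big|\Big)\qquad(s\ne t),$$
and all assertions follow from Steps 2 and 3. ∎

*Proof of Proposition 4.2.* Let $\varepsilon\to0$ and $k=\frac{4(1+\delta)}{\varepsilon^2\log2}$. The following estimates are uniform in $|\delta|\le\frac12$.

On $[v_2,v_1]$ we have $\operatorname{sech}^2(\varepsilon v)=1+O(\varepsilon)$. The denominator in (3.1) equals $d\,(1+O(\varepsilon))$ there, where $d\to1$ is its value at $v_1$. Also $\tanh v_1-\tanh v_2=2/k$ and $v_1-v_2=\frac12\log2+O(\varepsilon^2)$. Integrating (3.1) gives
$$\varepsilon d\,\big(L(v_1)-L(v_2)\big)=\frac2k-\frac{\varepsilon^2\log2}2+O(\varepsilon^3).$$
This changes sign at some $\delta=O(\varepsilon)$.

The logarithmic derivative of (4.1) at $t=1/(k-1)$ is
$$\frac{q\big[(2t)^\varepsilon+(1-t)^\varepsilon\big]}{2^\varepsilon(1+t^q)-(1-t)^q}-\Big[\frac1{1+t}+\frac{\varepsilon t^{\varepsilon-1}}{1+t^\varepsilon}\Big].$$
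Up to factors $1+O(\varepsilon)$, the two terms are $\frac{1+t^\varepsilon}{\varepsilon\log2}$ and $\frac{\varepsilon k\,t^\varepsilon}{1+t^\varepsilon}$. Since $4t^\varepsilon/(1+t^\varepsilon)^2=1+O(\varepsilon^2\log^2\varepsilon)$, the ratio of the second to the first is $(1+\delta)(1+O(\varepsilon))$. Again the sign changes at some $\delta=O(\varepsilon)$.

Both zeros are unique, and $1/\varepsilon=p-1$. The claim follows. ∎

*Proof of Theorem 4.3.* **Step 1. A strict inequality.** Let
$$Q_0(w)=\sum_{i\ne l}|(1-\theta)w_i+\theta w_l|^q,\qquad\lambda_0=n-k\beta.$$
Summing the definition of $J$ over pairs gives
$$\sum_{i<l}J(w_i,w_l)=\lambda_0\|w\|_q^q+\beta\,\tau(w)S(w)-Q_0(w).$$
The left side vanishes at $w=u$, so $\lambda_0>0$. With $c_0=\beta/(q\lambda_0)$, define
$$\Delta_0(w):=\lambda_0\|w+c_0\tau(w)\mathbf 1\|_q^q-Q_0(w).$$
Then
$$\Delta_0(w)=\sum_{i<l}J(w_i,w_l)+\lambda_0\Big[\|w+c_0\tau(w)\mathbf 1\|_q^q-\|w\|_q^q-qc_0\tau(w)S(w)\Big].$$
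By strict convexity, the bracket is nonnegative and vanishes only on $H$. So $\Delta_0\ge0$.

If $\Delta_0(w)=0$ and $w\ne0$, then $w\in H$, and by Lemma 4.1 it takes two values with ratio $-n$. Hence $w$ is a multiple of some $u_j$. Near $u_1$, Lemma 4.1 and the bracket give
$$\Delta_0(w)\ge c\Big(\sum_{2\le i<l}(w_i-w_l)^2+\tau(w)^2\Big),$$
and this quadratic form vanishes only on $\mathbb Ru_1$. Since $\frac1k<\theta\le\frac12$, the function $\Delta_0$ is smooth near each $u_j$. Its zeros on the unit sphere are therefore nondegenerate minima.

**Step 2. Adding neurons.** Let $\Omega=\{a\in\mathbb R^k:a\cdot u_i\ne0\text{ for all }i\}$. Call a finite sum $G(w)=\sum_a\omega_a|a\cdot w|^q$, with $a\in\Omega$ and $\omega_a>0$, *balanced* if there are $\lambda',\mu'\in\mathbb R$ such that
$$\tfrac1q\nabla G(u_i)=\lambda'\phi(u_i)+\mu'S(u)\mathbf 1\qquad\text{for all }i.$$
This property depends only on $\sum_a\omega_aF(a)$, where $F(a)=(\phi(a\cdot u_i)\,a)_{i=1}^k\in\mathbb R^{k^2}$. Every permutation-invariant $G$ is balanced.

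For balanced $G$ and small $\eta>0$, define $\lambda_\eta,c_\eta$ by $\lambda_\eta=\lambda_0+\eta\lambda'$ and $\lambda_\eta c_\eta=\lambda_0c_0+\eta\mu'$. Set $M=I+c_\eta\mathbf 1\mathbf 1^T$ and
$$\Delta_\eta(w)=\lambda_\eta\|Mw\|_q^q-Q_0(w)-\eta G(w).$$
By construction, $\nabla\Delta_\eta(u_i)=\nabla\Delta_0(u_i)=0$. By homogeneity, $\Delta_\eta(u_i)=0$ as well. As $\eta\to0$, we have $\Delta_\eta\to\Delta_0$ uniformly on the sphere. Because $a\in\Omega$, the convergence is in $C^2$ near the zeros of $\Delta_0$. By Step 1, $\Delta_\eta\ge0$ for small $\eta$.

The matrix $M$ is symmetric, invertible and fixes $H$. Hence $w\mapsto\lambda_\eta^{-1}(Q_0+\eta G)(M^{-1}w)$ equals $Q_A$ for a matrix $A$ satisfying (2.1). Each vector $a$ in $Q_0$ or $G$ contributes a column which is a positive multiple of $M^{-1}a$, and $M^{-1}a\cdot u_i=a\cdot u_i$. If $G$ has at most $k^2+1$ terms, then $A$ has at most $2k^2$ columns, and we pad it with zeros.

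**Step 3. Prescribed neurons.** Let $G$ be the sum over all permutations of $b$. By Carathéodory's theorem for cones, the terms other than $b$ can be reduced to at most $k^2$ without changing $\sum_a\omega_aF(a)$. This proves (1). By Theorem 3.2, it also shows that $k\ge18$.

**Step 4. Unequal edges.** Let
$$D(a)=|\phi(a\cdot u_1)-\phi(a\cdot u_2)|^p-|\phi(a\cdot u_1)-\phi(a\cdot u_3)|^p .$$
For $a=e_1-e_3$ and $a'=e_2-e_4$, direct evaluation gives
$$\begin{aligned}F(a+a')+F(a-a')-2F(a)-2F(a')&=0,\\ D(a+a')+D(a-a')-2D(a)-2D(a')&=2^p-4\ne0 .\end{aligned}$$
So $D$ is not a linear function of $F$ on $\mathbb R^k$. By continuity, it is not one on the dense set $\Omega$ either. Hence there are real numbers $\gamma_a$, indexed by a finite permutation-invariant subset of $\Omega$, such that $\sum\gamma_aF(a)=0$ and $\sum\gamma_aD(a)\ne0$.

For a large constant $K$, the weights $\omega_a=K+\gamma_a$ define a balanced $G$ with $\sum\omega_aD(a)\ne0$. Carathéodory's theorem, applied to $(F,D)$, reduces $G$ to at most $k^2+1$ terms. The terms of $Q_0$ contribute equally to all edges, so (2.3) yields
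$$\|y_1-y_2\|_p^p-\|y_1-y_3\|_p^p=\frac{R_0^p\,\eta}{\lambda_\eta}\sum_a\omega_aD(a)\ne0 .\qquad∎$$

*Proof of Theorem 4.4.* **Step 1. A criterion.** We claim that there is $\eta\in(0,1)$, depending only on $p$, with the following property. Fix $K>0$ and let $k$ be large. Let $W$ be a random vector in $\mathbb R^k$ with finitely many values such that

- (a) $\mathbb E[\phi(W\cdot u_i)W]=\phi(u_i)$ for all $i$,
- (b) $|W\cdot u_i|\ge\frac12$ for all $i$,
- (c) $(\mathbb E|W\cdot w|^2)^{1/2}\le(1+\eta)\|w\|_2+Kk^{-\varepsilon}|\tau(w)|$ for all $w$.

Then $Q(w)=\mathbb E|W\cdot w|^q$ satisfies (2.1).

By (a) and homogeneity, $Q$ and $\|\cdot\|_q^q$ have the same value and gradient at each $u_i$. Given $w\neq0$, we may scale and relabel so that $w_1=n/k=\|w\|_\infty$. Write $w=u_1+\xi$, so that $\xi_1=0$. Put $\omega_l=|\xi_l|+1/k$ for $l\ge2$. Fix $\rho\in(0,1)$ with $8\rho^{2-q}<\binom q2$, and note that $1/p<\varepsilon$.

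Suppose first that $\|\omega\|_q\le\rho$, and set $V=\sum_{l\ge2}\omega_l^{q-2}\xi_l^2$. The first-order Taylor remainder of $\|\cdot\|_q^q$ at $u_1$ is at least $\binom q2V$. By Cauchy–Schwarz and Hölder,
$$\|\xi\|_2^2\le\rho^{2-q}V,\qquad\tau(\xi)^2\le V\sum_l\omega_l^{2-q}\le k^{2/p}V .$$
For $|s|\ge\frac12$, concavity of $r\mapsto r^{q/2}$ gives $|s+t|^q-|s|^q-q\phi(s)t\le2t^2$. By (b) and (c), the remainder of $Q$ is thus at most
$$2\big(2\rho^{1-q/2}+Kk^{1/p-\varepsilon}\big)^2V\le\tbinom q2V$$
for large $k$. Hence $Q(w)\le\|w\|_q^q$.

Suppose next that $\|\omega\|_q>\rho$. Since $\omega_l\le|w_l|+2/k$, we have $\sum_{l\ge2}|w_l|^q\ge(\rho/2)^q$ for large $k$. From $\|w\|_2^2\le\|w\|_\infty^{2-q}\|w\|_q^q$ we get $\|w\|_2\le(1-\eta)\|w\|_q$ for some $\eta\in(0,1)$ depending only on $\rho$ and $q$. This fixes $\eta$. By (c),
$$Q(w)^{1/q}\le\big(1-\eta^2+Kk^{1/p-\varepsilon}\big)\|w\|_q\le\|w\|_q$$
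for large $k$. The claim is proved.

**Step 2. A three-valued pattern.** Let $P(s,t)=|\phi(s)-\phi(t)|^p$. For $t_1<t_2<t_3$, let $\Gamma$ be the result of taking the second divided difference of $P$ at these nodes in each variable. As $t_1\to-1$ and $t_2,t_3\to1$, the divided difference tends to the functional
$$g\mapsto\tfrac12g'(1)-\tfrac14\big(g(1)-g(-1)\big).$$
Since $p>2$, the function $P$ is $C^2$ near $(\pm1,\pm1)$, and $\Gamma\to2^{p-3}(q-1)>0$.

We can therefore fix a random variable $X$ with three values $t_1<t_2<t_3$, each within less than $\eta/4$ of $\pm1$, such that
$$\mathbb EX=0,\qquad\mathbb E|X|^q=1,\qquad\mathbb E\phi(X)\ne0,\qquad\Gamma>0 .$$
Indeed, a centered, slightly asymmetric two-valued variable has $\mathbb E\phi\ne0$. It suffices to split its positive value into two close ones and rescale.

By rounding, centering and rescaling, we obtain for large $k$ a three-valued vector $b\in H$ with $\|b\|_q^q=k\|u\|_q^q$. Its values and frequencies converge to those of $X$, because $\|u\|_q\to1$.

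**Step 3. A tilted permutation.** Split each level set of $b$ into two nearly equal parts. This gives vectors $\chi,\chi'\in\mathbb R^k$ with disjoint supports and entries bounded uniformly in $k$, such that for every function $g$, both $\frac1k\sum_\alpha\chi_\alpha g(b_\alpha)$ and $\frac1k\sum_\alpha\chi'_\alpha g(b_\alpha)$ equal the second divided difference of $g$ at the values of $b$. The matrix $\Psi=\chi\chi'^T+\chi'\chi^T$ is symmetric, has zero diagonal, and satisfies $\Psi\mathbf 1=\Psi b=0$.

Fix $\kappa>0$, independent of $k$, with $\kappa\max|\Psi_{\alpha\alpha'}|\le\eta/4$. Draw a permutation $\pi$ with probability $(1+\kappa\Psi_{\pi(1)\pi(2)})/k!$, and set
$$B_i=b_{\pi(i)},\qquad W=B+\frac{S(u)}{S(b)}\mathbf 1 .$$
Then $W\cdot u_i=B_i$, so (b) holds. Using $\Psi\mathbf 1=0$, we find for $i\ne l$ and any function $g$ that
$$\mathbb E\,g(B_i,B_l)=\frac1{kn}\sum_{\alpha\ne\alpha'}\big(1+\kappa\,c_{il}\Psi_{\alpha\alpha'}\big)\,g(b_\alpha,b_{\alpha'}).\tag{A.5}$$
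Here $c_{il}$ equals $1$, $-\frac1{k-2}$ or $\frac2{(k-2)(k-3)}$ according as $\{i,l\}$ shares two, one or no elements with $\{1,2\}$.

The term involving $\Psi$ vanishes if $g$ depends on one variable only, and also if $g(s,t)=\phi(s)t$. Hence
$$\mathbb E[\phi(B_i)W]=\frac kn\|u\|_q^q\,u_i+\frac{S(u)}k\mathbf 1=\phi(u_i).$$
The last identity holds because both sides lie in $\operatorname{span}\{u_i,\mathbf 1\}$ and have the same inner products with $u_i$ and $\mathbf 1$. This is (a).

Comparison with a uniform permutation gives
$$\mathbb E(B\cdot w)^2\le\Big(1+\frac\eta4\Big)\frac{\|b\|_2^2}{n}\|w\|_2^2\le(1+\eta)^2\|w\|_2^2$$
for large $k$. Together with $S(u)/S(b)=O(k^{-\varepsilon})$, this gives (c).

By Step 1, $W$ defines a minimizer with one neuron for each of its values. By (2.3) and (A.5),
$$\|y_1-y_2\|_p^p-\|y_3-y_4\|_p^p=R_0^p\,\mathbb E\big[P(B_1,B_2)-P(B_3,B_4)\big]\longrightarrow2\kappa\Gamma R^p>0$$
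as $k\to\infty$. All edges have length at most $2R$, which yields $\delta$.

Finally, Carathéodory's theorem reduces the support of $W$ to at most $k^2+\binom{k+1}2+3\le2k^2$ values while preserving (a), the second moments of $W$ and the two edge lengths. Conditions (b) and (c) then persist, so $m\ge2k^2$ suffices. ∎
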